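\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\Test}{TEST}
\DeclareMathOperator{\Fit}{FIT}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Thresholds for Support Recovery in Gaussian Noise under the
Restricted Isometry Property
\thanks{Keywords: Compressed sensing, restricted isometry property,
exact support recovery, sharp threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
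We ask how large the nonzero entries of a $K$-sparse signal in $\R^n$ must be
for its support to be recoverable under Gaussian noise of level $\sigma$. Fix
$\delta,\eps\in(0,1)$. We answer this question to within
$\eps\sigma\sqrt{2\log n}$ for every individual matrix with unit columns and
restricted isometry constant $\delta_{L_0K}\le\delta$, provided $L_0$ and $K$
exceed constants depending only on $\delta$ and $\eps$. The threshold is given
by a geometric formula. Below it every decoder fails on some signal, and above
it one decoder succeeds on each signal with high probability. A polynomial-time
algorithm, given the parameters of the problem, attains the threshold whenever
it is at least $\sigma\sqrt{2\log(n/K)}/(1-\delta)$. This holds for all such
matrices once $K\ge n^{\theta_0(\delta)}$, where $\theta_0(\delta)<1$ is
explicit and $\theta_0(1/2)=0.36$.
\end{abstract}

\section{Introduction}
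A basic task of compressed sensing is to locate the nonzero entries of a sparse
signal from few noisy measurements. Let $A$ be an $m\times n$ matrix whose
columns $A_i$ have Euclidean norm one. We observe
\begin{equation}\label{model}
y=Ax+z,\qquad z\sim N(0,\sigma^2I_m).
\end{equation}
The signal $x$ belongs to the class $X_K(a)$ of vectors with at most $K$ nonzero
entries, each of magnitude at least $a$. A \emph{decoder} is given $A$, $y$ and
the parameters $K,a,\sigma$, and it succeeds if it returns $\supp(x)$. One would
like to know how large $a$ has to be, and whether an efficient decoder can do as
well as an arbitrary one. The usual hypothesis on $A$ is the \emph{restricted
isometry property} (RIP) \cite{CT}. The restricted isometry constant $\delta_k$
is the least number with
\[
(1-\delta_k)\|u\|^2\le\|Au\|^2\le(1+\delta_k)\|u\|^2
\quad\text{whenever}\quad \|u\|_0\le k .
\]
For fixed $\delta$, subgaussian matrices with $O(k\log(en/k))$ rows satisfy
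$\delta_k\le\delta$ with high probability \cite{BDDW}.

Much of the RIP-based work on this question concerns orthogonal matching pursuit
(OMP). Without noise, OMP finds the support in $K$ steps when
$\delta_{K+1}<1/\sqrt{K+1}$, and this bound cannot be relaxed \cite{MS,Mo}. For
the model (\ref{model}), Shen and Li \cite{SL}, whose paper is our starting
point, proved that OMP succeeds if $\delta_{K+1}<1/(\sqrt K+3)$ and $a$ exceeds
a bound of order at least $\sigma\sqrt m$. Wen et al.\ \cite{WZ} reached the
sharp isometry condition under bounded noise, and guarantees based on coherence
are given in \cite{CW,AKN}. All these conditions become more demanding as $K$
grows. When $\delta$ is fixed, nonconvex penalties succeed for
$a\ge C\sigma\sqrt{\log n}$ with a sufficiently large $C$ \cite{Z1,Z2,LW}. For
Gaussian random matrices, the optimal order over all decoders is studied in
\cite{W,GA}.

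Exact constants are known for special matrices. For $A=I$ the threshold is
$\sigma(\sqrt{2\log n}+\sqrt{2\log K})$ to leading order \cite{BNST}; see
\cite{GJWY,NT} for matrices with independent entries. The closest results to
ours are those of Ji and Jin \cite{JJ} and of Jin, Zhang and Zhang \cite{JZZ}.
They obtain sharp phase diagrams for correlated columns by fitting small groups
of variables, and we borrow this idea. They assume a random support and a sparse
Gram matrix, so that the problem splits into small pieces. The RIP gives no such
splitting, because many tiny correlations can add up.

In this paper we find the threshold of each matrix from the RIP alone, for
arbitrary supports. Fix $\delta,\eps\in(0,1)$. We assume throughout that
\begin{equation}\label{A}
\|A_i\|=1\ \text{for all }i,\qquad K_0\le K\le n,\qquad \delta_{L_0K}\le\delta,
\end{equation}
where $L_0$ and $K_0$ depend only on $\delta$ and $\eps$. Call a vector $h$
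\emph{admissible for $(S,j)$} if $|h_j|\ge1$ and every nonzero entry of $h$
outside $S$ has magnitude at least $1$. For $|S|\le K$ put
\[
d_j(S)=\min\Big\{\|Ah\|:\ h\text{ is admissible for }(S,j),\
|\supp(h)\setminus S|\le\tfrac1{1-\delta}\Big\}.
\]
This measures the least change in the measurements that can change the status of
the index $j$. For $\delta\le1/2$ it is simply the distance from $A_j$ to the
span of the other columns in $S$. Let $d_{(1)}(S)\le\dots\le d_{(n)}(S)$ be
these numbers in increasing order, and define
\begin{equation}\label{rho}
\rho_K(A)=\max_{|S|\le K}\ \max_{1\le\ell\le n}
\frac{t(\ell)+t(\min\{\ell,K\})}{d_{(\ell)}(S)},
\qquad t(\ell)=\sqrt{\frac{\log\ell}{\log n}} .
\end{equation}
Write $\tau=\sigma\sqrt{2\log n}$ and $K=n^\theta$. Under (\ref{A}) we prove the
following.
\begin{itemize}
\item[(1)] If $a\ge(\rho_K(A)+\eps)\tau$, one decoder succeeds with high
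probability on each $x\in X_K(a)$ (Theorem \ref{upper}).
\item[(2)] If also $a\ge\big(\frac{\sqrt{1-\theta}}{1-\delta}+\eps\big)\tau$, a
polynomial-time decoder does so (Theorem \ref{poly}).
\item[(3)] If $a\le(\rho_K(A)-\eps)\tau$, every decoder fails with high
probability on some $x\in X_K(a)$ (Theorem \ref{lower}).
\end{itemize}
The extra condition in (2) is automatic when
\begin{equation}\label{theta0}
\theta\ge\theta_0(\delta):=\Big(\frac{1-(1-\delta)^2}{1+(1-\delta)^2}\Big)^2 .
\end{equation}
For example, $\theta_0(0.1)<0.012$ and $\theta_0(1/2)=0.36$. In this range, one
polynomial-time algorithm is optimal among all decoders, to within $2\eps\tau$,
for every matrix satisfying (\ref{A}). We also compute the largest possible
value of $\rho_K(A)$ (Theorem \ref{range}). It shows, for instance, that if
$\delta\le1/2$ and $K\le n^{0.58}$, then $\rho_K(A)$ is within $\eps$ of its
value for the identity matrix. The constants $L_0,K_0$ produced by the proofs
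are very large, and we do not claim that the extra condition in (2) is
necessary.

The algorithm alternates two steps. The first tests each index locally, using
the current estimate of the support. It may create more errors than it removes,
but its errors are covered by a small family of sets that does not depend on the
noise. Hence there is very little noise on them. The second step removes errors
on which there is little noise.

Section 2 contains the notation, some lemmas and the algorithm. Section 3 proves
the results for Gaussian noise.

\section{Preliminaries}
We write $A^*$ for the transpose, $G=A^*A$, and $\|\cdot\|$ for the Euclidean or
operator norm. Let $V_T$ be the span of the columns indexed by $T$, let $P_T$ be
the orthogonal projection onto it, and let $P_T^\perp=I-P_T$. The symbol $u_T$
denotes the restriction of $u$ to $T$, or its extension by zero. The coordinate
vectors are $e_i$.

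Put $\gamma=\eps(1-\delta)/20$. We choose, in this order, a large integer $L$, a
small $\eta>0$, a large multiple $L_0$ of $3$, and a large $K_0$. Each depends
only on $\delta,\eps$ and its predecessors. \emph{The letter $C$ denotes
constants depending only on $\delta$ and $\eps$. Constants $C'$ may also depend
on $L$ and $\eta$, but not on $L_0$ or $K_0$.} Since $n\ge K_0$, we may take $n$
as large as needed. ``With high probability'' means with probability at least
$1-n^{-c}$, where $c=c(\delta,\eps)>0$. In the lemmas, the proofs and the
algorithm we rescale so that $\tau=1$.

Let $s=L_0K/3$, and call a set \emph{small} if it has at most $s$ elements. Sets
of size $C'K$ are small, and the RIP applies to the union of three small sets.
We often use the following counting remark. If $\|v_I\|^2\le b$ for all small
$I$, and $b/t^2<s$, then at most $b/t^2$ entries of $v$ have magnitude $t$ or
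more.

For a small set $T$ and $u\in\R^n$, define two vectors in $\R^n$ by
\[
\In_T(u)=(Gu)_T+u_{T^c},\qquad \Out_T(u)=u_T+(Gu)_{T^c}.
\]
The map $\In_T$ is a linear bijection, and $\Out_T(u)=N^{(T)}\In_T(u)$, where
\[
N^{(T)}=\begin{pmatrix}G_{TT}^{-1}&-G_{TT}^{-1}G_{TT^c}\\
G_{T^cT}G_{TT}^{-1}&A_{T^c}^*P_T^\perp A_{T^c}\end{pmatrix}
\]
is the principal pivot transform of $G$ \cite{Ts}. Note that
$|N^{(T)}_{il}|=|N^{(T)}_{li}|$. Replacing $T$ by $S$ exchanges the entries of
$\In$ and $\Out$ on the symmetric difference $S\triangle T$, and changes no
other entries. Let $\psi_i^{(T)}=A_TG_{TT}^{-1}e_i$ for $i\in T$, and
$\psi^{(T)}_i=P_T^\perp A_i$ for $i\notin T$.

\begin{lem}\label{pivot}
Let $T,I,J$ be small, and let $\alpha=\In_T(u)$ be supported in $J$. Then
$Au=\sum_i\alpha_i\psi_i^{(T)}$ and
\[
(1-\delta)\|\alpha\|^2\le\ip{\alpha}{N^{(T)}\alpha}=\|Au\|^2
\le\frac{\|\alpha\|^2}{1-\delta}.
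\]
Moreover, $\|N^{(T)}_{IJ}\|\le C$ and $\|(N^{(T)}_{JJ})^{-1}\|\le C$.
\end{lem}
\begin{proof}
The expansion is $Au=P_TAu+P_T^\perp Au$, and
$\ip{\In_T(u)}{\Out_T(u)}=\ip{u}{Gu}$. The symmetric part of $N^{(T)}$ consists
of its two diagonal blocks. By the RIP, their restrictions to $J$ have
eigenvalues in $[1-\delta,(1-\delta)^{-1}]$. This gives the display and the
bound on the inverse. Finally $\supp(u)\subset T\cup J$, so
$\|(N^{(T)}\alpha)_I\|^2\le\|u\|^2+\|A_I^*Au\|^2\le C\|Au\|^2$.
\end{proof}

\begin{lem}\label{dlem}
Let $|S|\le K$. Then $\sqrt{1-\delta^2}\le d_j(S)\le1$. Every $h$ with small
support that is admissible for $(S,j)$ satisfies $\|Ah\|\ge d_j(S)$. Also,
$1+\sqrt\theta\le\rho_K(A)\le2/(1-\delta)$.
\end{lem}
\begin{proof}
The choice $h=e_j$ gives $d_j(S)\le1$. For small $J\ni j$ we have
$G_{JJ}^{-1}\preceq(2I-G_{JJ})/(1-\delta^2)$, since $t(2-t)\ge1-\delta^2$ on
$[1-\delta,1+\delta]$. Hence $h_j^2\le(G_{JJ}^{-1})_{jj}\|Ah\|^2\le
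\|Ah\|^2/(1-\delta^2)$ for $h$ supported in $J$. An admissible $h$ with small
support and more than $1/(1-\delta)$ nonzero entries outside $S$ has $\|Ah\|>1$.
The bounds on $\rho_K(A)$ follow, the lower one by taking $\ell=n$.
\end{proof}

The first two parts of the next lemma are the Gaussian concentration and
isoperimetric inequalities \cite{Le}, written for $\sigma^2=1/(2\log n)$.

\begin{lem}\label{gauss}
Let $t>0$.
\begin{itemize}
\item[1.] If $\phi$ is $1$-Lipschitz, then
$\Prob(\phi(z)>\E\phi(z)+t)\le n^{-t^2}$.
\item[2.] If $\Prob(z\in H)\ge1/2$, then $\Prob(\dist(z,H)>t)\le n^{-t^2}$.
\item[3.] Fix $\beta\in(0,1)$. Let $v_1,\dots,v_p$, $1\le p\le n$, be unit
vectors with pairwise inner products at most $\beta$. For large $n$,
$\max_i\ip{z}{v_i}\ge t(p)-3\sqrt\beta$ with probability at least
$1-n^{-c(\beta)}$.
\end{itemize}
\end{lem}
\begin{proof}
We prove part 3. By Slepian's inequality \cite{LT}, the maximum stochastically
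dominates $\sqrt{1-\beta}\max_{1\le i\le p}g_i+\sqrt\beta g_0$, with independent
$g_i\sim N(0,\sigma^2)$. We have $\Prob(g_0<-1)\le1/n$. If $t(p)\le\beta/2$, then
$\Prob(g_1<t(p)-\beta)\le n^{-\beta^2/4}$. Otherwise
$\Prob(g_i\ge t(p)-\beta/2)\ge n^{\beta^2/4-o(1)}/p$, so some $g_i$, $i\ge1$,
reaches this level except with probability $\exp(-n^{\beta^2/4-o(1)})$.
\end{proof}

Table \ref{tab} describes the algorithm. It uses the parameters
\[
\kappa=1-\delta-\gamma/a,\qquad r_1=\lceil\log^2n\rceil,\qquad
r_2=r_1+\lceil1/(1-\delta)\rceil+1,
\]
and the weight functions
\[
f_r(v)=\kappa(a-|v|)_+\quad(r<r_1),\qquad
f_r(v)=\gamma^{-2}\min\{\gamma,(a-|v|)_+\}\quad(r\ge r_1).
\]
Thus FIT is a multi-stage Lasso in the sense of \cite{ZL,Z2}, and its first
stages use the weights of the minimax concave penalty \cite{Z1}.

\begin{table}[ht]
\caption{Alternating tests and fits}\label{tab}
\centering
\begin{tabular}{p{0.93\textwidth}}
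\toprule
\textbf{Input}: $A$, $y$, $K$, $a$, $\delta$, $\eps$ (rescaled so that $\tau=1$)\\
\textbf{Set}: $a=\min\{a,3/(1-\delta)\}$, $T=\Fit(\emptyset)$\\
\textbf{Repeat} $\lceil2\log_2n\rceil$ times: $T=\Fit(\Test(T))$\\
\textbf{Return}: $T$\\
\midrule
$\Test(T)$: For each $j$, set $B_0=\{j\}$. For $r=0,\dots,2L$:\\
\quad $B=B_r$, \quad $P=P_{T\cup B}-P_{T\setminus B}$\\
\quad $R_0=\min\{\|P(y-Av)\|:\ v\in X_n(a),\ \supp(v)\subset B,\ v_j=0\}$\\
\quad $R_1=\min\{\|P(y-Av)\|:\ v\in X_n(a),\ \supp(v)\subset B,\ v_j\ne0\}$\\
\quad give $j$ one vote if $R_1<\min\{R_0,\sqrt\theta+5\gamma\}$\\
\quad $B_{r+1}=B\cup\{l:\ |N^{(T)}_{li}|>L^{-2}/|B|\text{ for some }i\in B\}$\\
Return the indices with at least $L+1$ votes.\\
\midrule
$\Fit(T)$: Set $u^0=0$. For $r=0,\dots,r_2-1$:\\
\quad $u^{r+1}\in\arg\min_u\ \frac12\|y-Au\|^2+\sum_{i\notin T}f_r(u_i^r)|u_i|$\\
Return $\{i:\ |u_i^{r_2}|>a/4\}$.\\
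\bottomrule
\end{tabular}
\end{table}

The algorithm halts with an arbitrary answer if TEST receives a set that is not
small. For small $T$, Lemma \ref{pivot} and counting give
$|B_{r+1}|\le CL^4|B_r|^3$. So all $|B_r|$ are at most a constant $b_L$ that
does not depend on $\eta$, and $R_0,R_1$ are found from boundedly many convex
quadratic programs of bounded dimension. As the data are real numbers,
\emph{polynomial time} means polynomially many arithmetic operations and convex
quadratic programs. The algorithm solves $O(\log^3n)$ weighted Lasso problems,
and the exponent of its running time does not depend on $\delta$ or $\eps$. It
never computes $\rho_K(A)$.

\section{Gaussian Noise}
We prove the sufficient conditions first. Until the end of the proof of Theorem
\ref{poly}, assume $a\ge\rho_K(A)+\eps$. The class $X_K(a)$ grows as $a$
decreases, so by Lemma \ref{dlem} we may also assume $a\le3/(1-\delta)$. Fix
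$x\in X_K(a)$, and write $S=\supp(x)$, $N=N^{(S)}$, $\psi_i=\psi_i^{(S)}$ and
$d_j=d_j(S)$. The error of a set $T$ is measured by
\[
\err(T)=\sum_{l\in T\triangle S}(1+x_l^2),
\]
which is either $0$ or at least $1$. Let $\ell_j$ be the rank of $d_j$ in
increasing order, with ties broken arbitrarily. Put $t_j=t(\ell_j)$ and
$t_j'=\min\{t_j,\sqrt\theta\}$. Then (\ref{rho}) and Lemma \ref{dlem} give
\begin{equation}\label{sep}
a\,d_j\ge t_j+t_j'+20\gamma\quad\text{for all }j.
\end{equation}

Let $\Gamma$ be the graph joining distinct $i,l$ when $|N_{il}|>\eta$. Its
degrees are at most $C/\eta^2$. Let $E$ be obtained from $N$ by replacing all
entries of magnitude greater than $\eta$ by zero. The rows and columns of $N-E$
have $l_1$ norm at most $C/\eta$, so $\|E_{IJ}\|\le C'$ for small $I,J$. Let
$U_j$ be the ball of radius $(2L+1)(L+1)$ about $j$ in $\Gamma$, and let
$\nu_j$ be the norm of the projection of $z$ onto the span of
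$\{\psi_i:i\in U_j\}$. Since $|U_j|\le C'$, we have $\E\nu_j\le\gamma/2$. By
Lemma \ref{gauss},
\begin{equation}\label{noise}
\nu_j\le t_j+\gamma\quad\text{for all }j,\qquad
\nu_j\le t_j'+\gamma\quad\text{for all }j\in S,
\end{equation}
except with probability at most $n^{-\gamma^2/4}(1+\sum_{\ell\le n}1/\ell)$. We
work on this event.

Put $\omega_l=\ip{\psi_l}{y}=x_l+\ip{\psi_l}{z}$. By (\ref{noise}),
$|\omega_l-x_l|\le C$. Let $T$ be any set with $\err(T)\le CK$; it may depend on
$z$. Put $D=T\triangle S$, define $q\in\R^D$ by $(N_{DD})^*q=\omega_D$, and set
\[
\pi_l=1+\omega_l^2+q_l^2\quad(l\in D),\qquad
\Pi=\sum_{l\in D}\pi_l\le C\err(T).
\]
We call $j$ \emph{good} for $T$ if
\begin{align}
&\textstyle\sum_{l\in D\cap U_j}\pi_l\le L,\label{g1}\\
&\textstyle\sum_{l\in D}\pi_lE_{li}^2\le\eta\quad\text{for all }i\in U_j,\label{g2}\\
&\textstyle\big|\sum_{l\in D}q_lE_{li}\big|\le\eta^{1/4}
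\quad\text{for all }i\in U_j,\label{g3}
\end{align}
and \emph{bad} otherwise. Thus a good index has few errors nearby, and the
remaining errors have little combined effect on it.

\begin{lem}\label{local}
Assume (\ref{noise}). If $j$ is good for $T$, then $j\in\Test(T)$ if and only if
$j\in S$.
\end{lem}
\begin{proof}
Write $\hat N=N^{(T)}$. All distances between indices are taken in $\Gamma$.

\emph{Step 1: the columns of $\hat N$ near $j$.} Let $i$ be within distance
$2L(L+1)$ of $j$. Let $Q$ be the component of $i$ in the subgraph induced on
$D\cup\{i\}$, and let $D'=D\setminus Q$. Then $|Q|\le L+1$. Otherwise $L+1$
elements of $D$ would lie within distance $L+1$ of $i$, contrary to (\ref{g1}).
In particular $Q\subset U_j$.

Choose $u$ with $\In_T(u)=e_i$, and let $\alpha=\In_S(u)$. This vector is
supported in $Q\cup D'$, and $\|\alpha\|\le C$ by Lemma \ref{pivot}. For
$l\in D'$ we have $\alpha_l=\hat N_{li}$ and $(N\alpha)_l=0$. For $l\notin D$ we
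have $\hat N_{li}=(N\alpha)_l$. No edge joins $Q$ to $D'$, so
\[
N_{D'D'}\alpha_{D'}=-E_{D'Q}\alpha_Q .
\]
By (\ref{g2}) and Lemma \ref{pivot}, $\|\alpha_{D'}\|\le C\sqrt{L\eta}$. The
definition of $q$ gives
\[
\ip{\alpha_{D'}}{\omega_{D'}}=\ip{N_{DD'}\alpha_{D'}}{q}
=\ip{N_{D\cap Q,D'}\alpha_{D'}}{q_{D\cap Q}}-\ip{\alpha_Q}{(E_{D'Q})^*q_{D'}} .
\]
Here $\|q_{D\cap Q}\|_1\le L$ by (\ref{g1}). Hence, by (\ref{g3}), each entry of
$(E_{D'Q})^*q_{D'}$ has magnitude at most $\eta^{1/4}+L\eta$. If $l\notin D$ is
at distance more than $L+1$ from $i$, it is not adjacent to $Q$, and
$|(N\alpha)_l|\le\eta\|\alpha_Q\|_1+C\|\alpha_{D'}\|$. With
$\xi=CL^2\eta^{1/4}$ we conclude that
\begin{equation}\label{col}
\|\hat N_{D',i}\|\le\xi,\qquad
\Big|\sum_{l\in D'}\hat N_{li}\omega_l\Big|\le\xi,\qquad
|\hat N_{li}|\le\xi\ \text{ if }\dist(l,i)>L+1 .
\end{equation}
We take $\eta$ so small that $\xi\le L^{-2}/b_L$.

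\emph{Step 2: most of the sets $B_r$ are nearly unaffected by outside errors.}
By (\ref{col}) and induction, $B_r$ lies within distance $r(L+1)$ of $j$ for
$r\le2L+1$. Thus $B_{2L+1}\subset U_j$. By (\ref{g1}), at least $L+1$ of the
values $r=0,\dots,2L$ satisfy $D\cap(B_{r+1}\setminus B_r)=\emptyset$. It is
enough to show that the voting decision is correct for each such $r$.

Let $B=B_r$ and $i\in B$, with $Q,D'$ as in Step 1. For $l\in(D\cap Q)\setminus
B$ we have $|\hat N_{li}|\le L^{-2}/|B|$, because $l\notin B_{r+1}$. The same
bound holds for $l\in D'\cap B$ by (\ref{col}). Both sets lie in $D\cap U_j$,
which has at most $L$ elements and on which $\sum|\omega_l|\le L$. Adding the
first set to $D'$ and removing the second, we obtain from (\ref{col})
\[
\|\hat N_{D\setminus B,i}\|+\Big|\sum_{l\in D\setminus B}\hat N_{li}\omega_l\Big|
\le\frac{C}{L|B|}.
\]
Now let $w$ be in the range of $P=P_{T\cup B}-P_{T\setminus B}$. Then $w=Au$
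with $\supp(u)\subset T\cup B$ and $(Gu)_{T\setminus B}=0$. So
$\hat\alpha=\In_T(u)$ is supported in $B$, and $\|\hat\alpha\|\le C\|w\|$. The
vector $\alpha=\In_S(u)$ is supported in $B\cup D$, and
$\alpha_{D\setminus B}=\hat N_{D\setminus B,B}\hat\alpha_B$. Therefore
\begin{equation}\label{leak}
\|\alpha_{D\setminus B}\|+|\ip{\alpha_{D\setminus B}}{\omega_{D\setminus B}}|
\le C\|w\|/L .
\end{equation}

\emph{Step 3: the vote.} Since $w=\sum_l\alpha_l\psi_l$ and
$\ip{\psi_l}{Ax_B}=(x_B)_l$,
\[
\ip{w}{y-Ax_B}=\Big\langle\sum_{l\in B}\alpha_l\psi_l,z\Big\rangle
+\ip{\alpha_{D\setminus B}}{\omega_{D\setminus B}}
\le\big((1+C/L)\nu_j+C/L\big)\|w\| .
\]
For large $L$ this gives $\|P(y-Ax_B)\|\le\nu_j+\gamma$.

Next let $v\in X_n(a)$ be supported in $B$, with exactly one of $v_j,x_j$ equal
to zero. Apply Step 2 to $w=PA(v-x_B)=Au$, for which $u_B=v-x_B$. On
$T\setminus(S\cup B)$ we have $u_l=\alpha_l$. Deleting these entries from $u$
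and dividing by $a$ leaves a vector admissible for $(S,j)$. Hence
$ad_j\le(1+C/L)\|w\|$ by (\ref{leak}), and so
$\|P(y-Av)\|\ge ad_j-\nu_j-2\gamma$.

We now use (\ref{sep}) and (\ref{noise}). If $j\in S$, then
$R_1\le t_j'+2\gamma$ and $R_0\ge t_j+17\gamma$, so $j$ receives the vote. If
$j\notin S$, then $R_0\le t_j+2\gamma$ and $R_1\ge t_j'+17\gamma$, so it does
not.
\end{proof}

The bad indices can be described by far fewer indices than $D$ itself. To show
this we combine Maurey's empirical method \cite{Pi} with the idea, familiar from
the container method \cite{KW}, of locating a set from a small sample.

\begin{lem}\label{cover}
For $1\le M\le CK$ there is a family $\mathcal F_M$ of at most $(2n)^M$ sets,
each of size at most $C'M$, which depends on neither $z$ nor $T$ and has the
following property. If $\Pi\le L$, no index is bad. If $\Pi>L$ and
$M=\lceil\Pi/L\rceil$, there is a random member of $\mathcal F_M$ that contains
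each bad index with probability at least $1/4$.
\end{lem}
\begin{proof}
Given indices $l_1,\dots,l_M$ and signs $\epsilon_1,\dots,\epsilon_M$, let
$g=\sum_r\epsilon_re_{l_r}$. Let $F_0$ consist of the $l_r$ and of all $i$ such
that
\[
X_i:=\sum_rE_{l_ri}^2\ge\frac{\eta}{2L}\qquad\text{or}\qquad
|(E^*g)_i|\ge\frac{\eta^{1/4}}{2L}.
\]
Put $F=\bigcup_{i\in F_0}U_i$ if $\|g\|^2\le8M$, and $F=\emptyset$ otherwise. Let
$\mathcal F_M$ be the family of all these sets. For small $I$ we have
$\sum_{i\in I}X_i\le CM$ and $\|(E^*g)_I\|\le C'\|g\|$. Counting gives
$|F|\le C'M$.

If $\Pi\le L$, the sums in (\ref{g1})--(\ref{g3}) are at most $L$, $L\eta^2$ and
$L\eta$, so every index is good. Otherwise draw the pairs $(l_r,\epsilon_r)$
independently, with
\[
\Prob(l_r=l)=\pi_l/\Pi,\qquad \E(\epsilon_r\mid l_r=l)=q_l/\pi_l\qquad(l\in D).
\]
Then $\E g=Mq/\Pi$ and $\E\|g\|^2\le M+M^2/\Pi\le2M$. Thus $\|g\|^2\le8M$ with
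probability at least $3/4$. It remains to show that, for bad $j$, the set $F_0$
meets $U_j$ with probability at least $1/2$.

If (\ref{g1}) fails, some $l_r$ lies in $U_j$ with probability at least
$1-e^{-1}$. If (\ref{g2}) fails at $i$, then $\E X_i\ge\eta/L$ and
$\operatorname{Var}X_i\le\eta^2\E X_i$. Chebyshev's inequality gives
$\Prob(i\notin F_0)\le4L\eta$. If (\ref{g2}) holds and (\ref{g3}) fails at $i$,
then $(E^*g)_i$ has mean of magnitude at least $M\eta^{1/4}/\Pi$ and variance at
most $M\eta/\Pi$. Hence $\Prob(i\notin F_0)\le4L\sqrt\eta$. Both bounds are
below $1/2$ for small $\eta$.
\end{proof}

Call a random vector $\zeta=\zeta(z)\in\R^n$ \emph{subgaussian on an event}
$\mathcal E$ if
\[
\Prob\big(\mathcal E\cap\{\ip{v}{\zeta}>Ct\}\big)\le n^{-t^2}
\]
for all $t>0$ and all unit vectors $v$ with small support. Both of our decoders
rest on the next theorem. It matters that the constant in its second bound does
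not depend on $L$.

\begin{thm}\label{key}
In the setting of this section, let $\mathcal E$ have high probability, and let
$\mathcal Z$ be a family of at most $n$ vectors that are subgaussian on
$\mathcal E$ with a common constant $C$. With high probability, for all $T$ with
$\err(T)\le CK$ simultaneously, the set $D_1=\Test(T)\triangle S$ satisfies
\[
|D_1|\le C'\err(T),\qquad
\max_{\zeta\in\mathcal Z}\|\zeta_{D_1}\|^2\le\frac CL\err(T).
\]
\end{thm}
\begin{proof}
For $F\in\mathcal F_M$, the unit sphere of $\R^F$ has a $1/2$-net of size at most
$5^{C'M}\le n^M$. Apply the subgaussian bound with $t^2=5M$ to every point of
these nets. The total failure probability is at most
$n\sum_M(2n)^Mn^{-4M}\le2/n$. Thus, with high probability,
$\|\zeta_F\|^2\le CM$ for all $M$, all $F\in\mathcal F_M$ and all
$\zeta\in\mathcal Z$.

By Lemma \ref{local}, every index of $D_1$ is bad. If $\Pi\le L$, then $D_1$ is
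empty. Otherwise take the random set $F$ of Lemma \ref{cover}, with
$M\le2\Pi/L\le C\err(T)/L$. Averaging over $F$ gives $|D_1|\le4\E|F|\le C'M$ and
$\|\zeta_{D_1}\|^2\le4\E\|\zeta_F\|^2\le CM$.
\end{proof}

\begin{thm}\label{upper}
Assume (\ref{A}) and $a\ge(\rho_K(A)+\eps)\tau$. There is a decoder that, for
each $x\in X_K(a)$, returns $\supp(x)$ with probability at least $1-n^{-c}$.
\end{thm}
\begin{proof}
Let $\mu=(1-\delta)/6$. Among the sets with $|T|\le K$ and $\Test(T)=T$, the
decoder returns one that minimizes $\Phi(T)=\|P_T^\perp y\|^2+\mu|T|$. By Lemma
\ref{local}, $S$ is one of these sets.

The vector $\zeta=(\ip{\psi_l}{z})_l$ is subgaussian by Lemma \ref{pivot}. Let
$T$ be the output and $D=T\triangle S$. The $\psi_l$, $l\in D$, form a basis of
the orthogonal complement of $V_{S\cap T}$ in $V_{S\cup T}$. So the projection
of $z$ onto this space has norm at most $C\|\zeta_D\|$. It follows that
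\begin{align*}
\|P_T^\perp y\|^2-\|P_S^\perp y\|^2
&=\|(P_{S\cup T}-P_T)y\|^2-\|(P_{S\cup T}-P_S)z\|^2\\
&\ge\tfrac12\|P_T^\perp Ax\|^2-C\|\zeta_D\|^2
\ge3\mu\|x_{S\setminus T}\|^2-C\|\zeta_D\|^2 .
\end{align*}
Since $|x_l|\ge1$ on $S$, we get
$0\ge\Phi(T)-\Phi(S)\ge\mu\err(T)-C\|\zeta_D\|^2$. By (\ref{noise}), this first
gives $\err(T)\le C|D|\le CK$. As $\Test(T)=T$, Theorem \ref{key} then gives
$\err(T)\le(C/L)\err(T)$. For large $L$ this forces $T=S$.
\end{proof}

We turn to the procedure FIT. In the next three lemmas we also assume
$a\ge\sqrt{1-\theta}/(1-\delta)+\eps$. Then
\[
\kappa a\ge\sqrt{1-\theta}+19\gamma,\qquad 1-\delta-\kappa\ge1/C .
\]
Put $\lambda=\sqrt{1-\theta}+\gamma$ and
\[
\mathcal E=\Big\{z:\ \sum_i(|\ip{A_i}{z}|-\lambda)_+^2\le K\Big\}.
\]
This set is symmetric. The sum has mean at most
$2n^{1-\lambda^2}/\log n\le Kn^{-\gamma^2}$, so $\mathcal E$ has high
probability.

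Suppose $u$ minimizes $\frac12\|y-Au\|^2+\sum_iw_i|u_i|$ with $w\ge0$, and let
$p=A^*(y-Au)$. Then $|p_i|\le w_i$ and $p_iu_i=w_i|u_i|$. Let $u',p'$ correspond
to other data $y',w'$, and suppose that $u,u'$ have small supports. For any set
$F$ on which $w$ vanishes,
\begin{equation}\label{stab}
(1-\delta)\|u-u'\|\le2\|y-y'\|+\|(w-w')_{F^c}\|+\|p'_F\| .
\end{equation}
Indeed, $\Delta=u-u'$ satisfies
$\|A\Delta\|^2=\ip{A\Delta}{y-y'}-\ip{\Delta}{p-p'}$. Monotonicity of the
subdifferential of $|\cdot|$ gives
$-\Delta_i(p_i-p_i')\le|\Delta_i||w_i-w_i'|$, and on $F$ we use $p_i=0$ instead.

Denote the iterates of $\Fit(S)$ by $\bar u^r$, and put
$\bar p^r=A^*(y-A\bar u^r)$. From now on, $\mathcal Z$ is the family of the
vectors $\bar u^r-x$ and $\bar p^r$, $1\le r\le r_2$.

\begin{lem}\label{sparse}
If $z\in\mathcal E$ and $|T|\le C'K$, the iterates of $\Fit(T)$ are unique and
have at most $C(K+|T|)$ nonzero entries. For $\zeta\in\mathcal Z$, small $I$ and
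$z,z'\in\mathcal E$,
\begin{equation}\label{lip}
\|(\zeta(z)-\zeta(z'))_I\|\le C\|z-z'\| .
\end{equation}
Each $\zeta\in\mathcal Z$ is subgaussian on $\mathcal E$.
\end{lem}
\begin{proof}
Consider one weighted problem with $0\le w_i\le C$. It is a quadratic program
bounded below, so it has a minimizer $u$. Let
$J=S\cup\{i:w_i<\lambda+\gamma\}$, and suppose $k:=K+|J|\le C'K$. Write
$A^*z=g+g'$ with $\|g\|_\infty\le\lambda$ and $\|g'\|^2\le K$. For $h=u-x$,
\[
\|Ah\|^2=\ip{h}{g+g'-p}\le C\sqrt k\,\|h\|-\gamma\|h_{J^c}\|_1 .
\]
Hence $\|h\|_1\le C\sqrt k\|h\|$. Split $h$ into blocks of $s$ entries in order
of decreasing magnitude. The norms of the blocks after the first sum to at most
$\|h\|_1/\sqrt s$. For large $L_0$ we get
$\|Ah\|\ge\sqrt{1-\delta}\|h\|-3\|h\|_1/\sqrt s\ge\|h\|/C$, and thus
$\|Ah\|\le C\sqrt k$. If $i\notin J$ and $u_i\ne0$, then
$|g_i'-(Gh)_i|=|p_i-g_i|\ge\gamma$. Counting gives $\|u\|_0\le Ck$. Uniqueness
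follows from (\ref{stab}).

In particular $\|u^1\|_0\le k_1:=C(K+|T|)$. We claim that
$\|u^r-u^1\|\le b:=\kappa a\sqrt{k_1}/(1-\delta-\kappa)$ for $1\le r\le r_1$.
Suppose this holds for some $r<r_1$. Outside $T$, a weight $f_r(u_i^r)$ below
$\lambda+\gamma$ requires $|u_i^r|>\gamma$, and there are at most
$k_1+b^2/\gamma^2$ such indices. So $\|u^{r+1}\|_0\le Ck_1$, and (\ref{stab})
gives
\[
(1-\delta)\|u^{r+1}-u^1\|\le\kappa\|u^r-u^1\|+\kappa a\sqrt{k_1}\le(1-\delta)b .
\]
This proves the claim. In each of the remaining $r_2-r_1\le C$ stages we have
$J\subset S\cup T\cup\supp(u^r)$, so the sparsity bound grows by a factor at
most $C$.

The Lipschitz constant of $f_r$ is $\kappa$ for $r<r_1$ and $\gamma^{-2}$
afterwards. So (\ref{stab}) and induction give
$\|\bar u^r(z)-\bar u^r(z')\|\le C\|z-z'\|$ uniformly in $r$, and (\ref{lip})
follows. The weights in $\Fit(S)$ vanish on $S$, and the $f_r$ are even. Hence
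every $\zeta\in\mathcal Z$ is an odd function of $z$. For a unit vector $v$ with
small support, extend $\ip{v}{\zeta}$ from $\mathcal E$ to a $C$-Lipschitz
function $\phi$ on $\R^m$. Then $(\phi(z)-\phi(-z))/2$ is another such extension
and has mean zero. Apply part 1 of Lemma \ref{gauss}.
\end{proof}

Let $\hat x$ be the least squares estimate supported on $S$. Thus
$\hat x_i=\omega_i$ for $i\in S$.

\begin{lem}\label{oracle}
With high probability, $\bar u^{r_2}=\hat x$.
\end{lem}
\begin{proof}
For $z'\in\mathcal E$, let $Y(z')$ be the set of $l$ with $|\zeta_l(z')|>\eta$
for some $\zeta\in\mathcal Z$. Let $I_i$ index the $\min\{s,n\}$ entries of
largest magnitude in row $i$ of $E$. The other entries of that row have
magnitude at most $C/\sqrt s$. Call $z'\in\mathcal E$ \emph{quiet at $j$} if
\[
Y(z')\cap U_j=\emptyset\qquad\text{and}\qquad
\sum_{l\in Y(z')\cap I_i}E_{il}^2\le\eta^2\quad\text{for all }i\in U_j .
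\]
By Lemma \ref{sparse}, $\Prob(z\in\mathcal E,\ l\in Y(z))=o(1)$ uniformly in
$l$. Since $|U_j|\le C'$ and $\sum_{l\in I_i}E_{il}^2\le C$, Markov's inequality
shows that the quiet vectors have probability at least $1/2$. Apply part 2 of
Lemma \ref{gauss} and sum over $j$ as in (\ref{noise}). With high probability,
$z\in\mathcal E$ and for every $j$ there is a $z'$, quiet at $j$, with
$\|z-z'\|\le t_j+\gamma$.

Fix $j\notin S$ and such a $z'$, and write $Y=Y(z')$. We shall prove that
\begin{equation}\label{goal}
|\bar u_j^{r_2-1}(z)|\le a-\gamma .
\end{equation}
Let $r_1\le r\le r_2$ and $l\notin S\cup Y$. Every weight function is at least
$17\gamma$ on $[-2\gamma,2\gamma]$, and we take $\eta\le\gamma$. Hence
$\bar u_l^r(z')=0$. If $\bar u_l^r(z)\ne0$, then
$|\bar u_l^{r-1}(z)|>2\gamma$ or $|\bar p_l^r(z)|\ge17\gamma$. In either case
this entry differs by at least $\gamma$ from its value at $z'$. By (\ref{lip})
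and counting, the set
\[
Z=\{l\notin S\cup Y:\ \bar u_l^r(z)\ne0\text{ for some }r_1\le r\le r_2\}
\]
has at most $C$ elements. If $j\notin Z$, then (\ref{goal}) holds. Otherwise let
$Q$ be the component of $j$ in the subgraph of $\Gamma$ induced on $Z$. For
large $L$, the set $Q$ and its neighbours lie in $U_j$.

Put $\Delta=\bar u^r(z)-\bar u^r(z')$. Then $\|\Delta\|\le C$,
$\|\Delta\|_1\le C\sqrt K$ and $\Delta_Q=\bar u^r_Q(z)$. Both residuals are
orthogonal to $V_S$. So for $i\in Q$,
\[
\bar p_i^r(z)=\bar p_i^r(z')+\ip{\psi_i}{z-z'}-(N_{QQ}\Delta_Q)_i
-\sum_{l\notin S\cup Q}N_{il}\Delta_l .
\]
In the last sum, $\Delta_l\ne0$ requires $l\in Z\cup Y$. Such an $l$ is not
adjacent to $i$, so $N_{il}=E_{il}$. The terms in $Z$, in $Y\cap I_i$ and in
$Y\setminus I_i$ contribute at most $C\eta$, $C\eta$ and $C\sqrt{K/s}$
respectively. Also $|\bar p_i^r(z')|\le\eta$. Multiply by $\Delta_i$ and sum
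over $Q$. From now on all iterates are evaluated at $z$. With
$v^r=\sum_{i\in Q}\bar u_i^r\psi_i$ we get, for small $\eta$ and large $L_0$,
\[
\|v^r\|^2+\sum_{i\in Q}f_{r-1}(\bar u_i^{r-1})|\bar u_i^r|
\le(t_j+\gamma)\|v^r\|+\gamma^2 .
\]
Consequently, for $r_1\le r\le r_2$,
\begin{equation}\label{energy}
\|v^r\|\le t_j+2\gamma,\qquad
\sum_{i\in Q}f_{r-1}(\bar u_i^{r-1})|\bar u_i^r|\le1 .
\end{equation}

Let $H_r=\{i\in Q:|\bar u_i^r|>a-\gamma\}$. Since $a\ge1+20\gamma$, Lemma
\ref{pivot} and (\ref{energy}) give $|H_{r_1}|\le1/(1-\delta)$. For
$r_1\le r<r_2$, the indices in $Q\setminus H_r$ receive weight $1/\gamma$. So
$\|\bar u^{r+1}_{Q\setminus H_r}\|_1\le\gamma$, and $H_{r+1}\subset H_r$. Suppose
$j\in H_r=H_{r+1}$. Then $\sum_{i\in H_r}\bar u_i^{r+1}\psi_i=(a-\gamma)Ah$ for
some $h$ supported in $S\cup H_r$ and admissible for $(S,j)$. Hence
$(a-\gamma)d_j\le\|v^{r+1}\|+\gamma\le t_j+3\gamma$, contrary to (\ref{sep}).
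Thus $H_r$ shrinks strictly as long as it contains $j$, which proves
(\ref{goal}).

By (\ref{goal}), all weights outside $S$ equal $1/\gamma$ in the last stage. For
$j\notin S$, (\ref{noise}) gives
$|\ip{A_j}{y-A\hat x}|=|\ip{\psi_j}{z}|\le1+\gamma<1/\gamma$. So $\hat x$ is the
minimizer in that stage.
\end{proof}

\begin{lem}\label{fit}
With high probability, all sets $T$ with $|T|\le C'K$ satisfy
\[
\err(\Fit(T))\le C\max_{\zeta\in\mathcal Z}\|\zeta_{T\triangle S}\|^2 .
\]
\end{lem}
\begin{proof}
Let $b=\max_{\zeta\in\mathcal Z}\|\zeta_{T\triangle S}\|$. Let $u^r$ be the
iterates of $\Fit(T)$, put $\Delta^r=u^r-\bar u^r$, and let $\kappa_r$ be the
Lipschitz constant of $f_r$. Outside $T\triangle S$, the weights of the two runs
differ by at most $\kappa_r|\Delta_i^r|$. On $S\setminus T$ we have $f_r(x_i)=0$,
so they differ by at most $\kappa_r(|\Delta_i^r|+|\bar u_i^r-x_i|)$. Applying
(\ref{stab}) with $F=T\setminus S$ gives
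\[
(1-\delta)\|\Delta^{r+1}\|\le\kappa_r(\|\Delta^r\|+b)+b\qquad(r\ge1).
\]
It also gives $\|\Delta^1\|\le C\sqrt n$. The recursion contracts until
$r=r_1$, and at most $C$ stages remain after that. By Lemma \ref{oracle},
$\|u^{r_2}-\hat x\|\le Cb+1/n$.

For $i\in S$ we have $\|\psi_i\|=1/\dist(A_i,V_{S\setminus\{i\}})\le1/d_i$. So
(\ref{sep}) and (\ref{noise}) give $|\hat x_i-x_i|\le a/2$. Each
$i\in\Fit(T)\triangle S$ therefore has
$|u_i^{r_2}-\hat x_i|\ge\max\{a,|x_i|\}/4$. Hence
$\err(\Fit(T))\le32(Cb+1/n)^2$. The term $1/n$ can be dropped, since the left
side is $0$ or at least $1$.
\end{proof}

\begin{thm}\label{poly}
Assume (\ref{A}) and
\[
a\ge\Big(\max\Big\{\rho_K(A),\frac{\sqrt{1-\theta}}{1-\delta}\Big\}+\eps\Big)\tau .
\]
For each $x\in X_K(a)$, the polynomial-time algorithm of Table \ref{tab} returns
$\supp(x)$ with probability at least $1-n^{-c}$.
\end{thm}
\begin{proof}
By Lemma \ref{sparse} and a union bound, with high probability
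$\|\zeta\|_\infty\le C$ for all $\zeta\in\mathcal Z$. Lemma \ref{fit} then gives
$\err(\Fit(\emptyset))\le CK$. Whenever $\err(T)\le CK$, Theorem \ref{key} shows
that $|\Test(T)|\le C'K$. Together with Lemma \ref{fit}, it yields
\[
\err\big(\Fit(\Test(T))\big)\le\frac CL\err(T)\le\frac12\err(T)
\]
for large $L$. These bounds hold for all $T$ at once, so they apply to the sets
produced by the algorithm. After $\lceil2\log_2n\rceil$ rounds the error is less
than $1$, and so $T=S$.
\end{proof}

We next show that no decoder can do better than $\rho_K(A)$.

\begin{thm}\label{lower}
Assume (\ref{A}) and $0<a\le(\rho_K(A)-\eps)\tau$. For every decoder, randomized
or not, there is an $x\in X_K(a)$ on which it succeeds with probability at most
$n^{-c}$.
\end{thm}
\begin{proof}
We may take $a=\rho_K(A)-\eps$. Let $(S,\ell)$ attain the maximum in
(\ref{rho}). Enlarging $S$ does not increase $d_j(S)$, so we may assume $|S|=K$.
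Put $d=d_{(\ell)}(S)$. Lemma \ref{dlem} gives $t(\ell)\ge(1-\delta)/2$, so
$\ell$ is at least a fixed power of $n$. For $\ell$ indices $j$ with
$d_j(S)\le d$, choose minimizers $h^j$. They satisfy $\|h^j\|^2\le1/(1-\delta)$.

We first make room in the support. Let $R$ be a uniformly random subset of $S$
of size $\lceil\eta K\rceil$, and let $S_0=S\setminus R$. Keep $j$ if
$j\notin S_0$ and $\|h^j_{R\setminus\{j\}}\|^2\le4\eta\|h^j\|^2$. The first
condition has probability at least $\eta$. Given it, each other element of $S$
is in $R$ with probability at most $2\eta$, so the second condition has
probability at least $1/2$. Fix an $R$ for which at least $\eta\ell/2$ indices
are kept. For a kept $j$, let $g^j$ be the restriction of $h^j$ to
$\{j\}\cup S^c$. It has at most $1/(1-\delta)$ nonzero entries. They lie outside
$S_0$ and have magnitude at least $1$, and
$\|P_{S_0}^\perp Ag^j\|\le d+C\sqrt\eta$.

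Join distinct $i,l\notin S_0$ when
$|\ip{P_{S_0}^\perp A_i}{P_{S_0}^\perp A_l}|>\eta$. By Lemma \ref{pivot}, this
graph has degrees at most $C'$. Let $Q_j$ be the component of $j$ in the
subgraph induced on $\supp(g^j)$, and let $v_j=P_{S_0}^\perp Ag^j_{Q_j}$. The
cross terms between $Q_j$ and the rest of $\supp(g^j)$ total at most $C\eta$.
Hence $\sqrt{1-\delta}\le\|v_j\|\le d+C\sqrt\eta$. Greedily choose a set $J$ of
at least $\ell/C'$ kept indices at pairwise distances greater than
$2/(1-\delta)$. For $j\in J$ the sets $Q_j$ are disjoint, and no edge joins two
of them. So the unit vectors $\bar v_j=v_j/\|v_j\|$ have pairwise inner products
of magnitude at most $C\eta$.

Write $v_j=A\tilde g^j$, where $\tilde g^j$ is supported in $S_0\cup Q_j$ and
agrees with $g^j$ on $Q_j$. Put $b=a\max_{j\in J}\|v_j\|$ and
$k=\lfloor\min\{|J|/2,(1-\delta)\eta K\}\rfloor$. Then $k\ge1$ for large $K_0$,
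and
\begin{equation}\label{bb}
b\le t(\ell)+t(\min\{\ell,K\})-20\gamma+C\sqrt\eta .
\end{equation}
For each $I\subset J$ of size $k$, define
\[
x^I=H\sum_{i\in S_0}e_i+\sum_{j\in I}\frac{b}{\|v_j\|}\,\tilde g^j .
\]
For large $H$ these signals lie in $X_K(a)$ and have distinct supports.

If $I$ is uniformly random, the best rule for finding it minimizes
$\|y-Ax^I\|$. It suffices to show that this rule fails with high probability for
each $I$. Exchanging $i\in I$ for $j\in J\setminus I$ strictly decreases the
residual if $\ip{z}{\bar v_j-\bar v_i}>b(1+C\eta)$. By part 3 of Lemma
\ref{gauss}, with high probability
\[
\max_{j\in J\setminus I}\ip{z}{\bar v_j}+\max_{i\in I}\ip{z}{-\bar v_i}
\ge t(|J|-k)+t(k)-C\sqrt\eta .
\]
Here $|J|-k\ge\ell/C'$ and $k\ge\min\{\ell,K\}/C'$. For small $\eta$ and large
$n$, the right side is at least $t(\ell)+t(\min\{\ell,K\})-\gamma$, which
exceeds $b(1+C\eta)$ by (\ref{bb}).
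\end{proof}

Condition (\ref{theta0}) is equivalent to
$\sqrt{1-\theta}/(1-\delta)\le1+\sqrt\theta$. Lemma \ref{dlem} and Theorems
\ref{poly} and \ref{lower} therefore give the following comparison with all
decoders.

\begin{thm}\label{optimal}
Assume (\ref{A}) and $K\ge n^{\theta_0(\delta)}$. Suppose that some decoder, of
any complexity, succeeds with probability at least $1/2$ on each $x\in X_K(a)$.
Then the algorithm of Table \ref{tab}, run with $a'=a+2\eps\tau$, succeeds with
probability at least $1-n^{-c}$ on each $x\in X_K(a')$.
\end{thm}

Finally we determine the best guarantee that depends on the matrix only through
$\delta$. The extremal matrices are built from $2\times2$ blocks, a test case
also used in \cite{JZZ}.

\begin{thm}\label{range}
Let
\[
\rho^*(\theta,\delta)=\max\Big\{1+\sqrt\theta,\
\frac{1+\sqrt\theta}{\sqrt{2(1-\delta)}},\
\frac{2\sqrt\theta}{\sqrt{1-\delta^2}}\Big\}.
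\]
Every matrix satisfying (\ref{A}) has
$1+\sqrt\theta\le\rho_K(A)\le\rho^*(\theta,\delta)+\eps$. For $K_0\le K\le n$,
some $n\times n$ matrix satisfying (\ref{A}) has
$\rho_K(A)\ge\rho^*(\theta,\delta)-\eps$.
\end{thm}
\begin{proof}
The first inequality is in Lemma \ref{dlem}. Fix $|S|\le K$. For small $I$ we
have $\sum_{i\in I}\|P_SA_i\|^2\le2K$. So $W=\{i:\|P_SA_i\|^2>\eta\}$ has at
most $2K/\eta$ elements, and it contains $S$. Join distinct $i,l$ when
$|G_{il}|>\eta$. All but $C'K$ indices $j$ are at distance more than
$1/(1-\delta)$ from $W$ in this graph. For such a $j$, let $h$ attain $d_j(S)$,
and let $Q$ be the component of $j$ in $\supp(h)\setminus S$. Then
$Q\cap W=\emptyset$, so $|\ip{Ah_Q}{A(h-h_Q)}|\le C\sqrt\eta$. Considering
$|Q|=1$ and $|Q|\ge2$ separately, we get
\[
d_j(S)^2\ge\|Ah_Q\|^2-C\sqrt\eta\ge\min\{1,2(1-\delta)\}-C\sqrt\eta .
\]
This bounds the terms of (\ref{rho}) with $\ell>C'K$, whose numerators are at
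most $1+\sqrt\theta$. For $\ell\le C'K$, the numerator is at most
$2\sqrt\theta+o(1)$ and the denominator is at least $\sqrt{1-\delta^2}$.

For the last assertion, let $G$ be block diagonal with $\lfloor n/2\rfloor$
blocks $\left(\begin{smallmatrix}1&\delta\\ \delta&1\end{smallmatrix}\right)$,
and one more diagonal entry $1$ if $n$ is odd. Take $A=G^{1/2}$. For
$S=\emptyset$, at least $n-1$ indices have $d_j(S)^2\le\min\{1,2(1-\delta)\}$. If
$S$ consists of one index from each of $\lfloor K/2\rfloor$ blocks, their
partners have $d_j(S)=\sqrt{1-\delta^2}$. Substituting these two choices into
(\ref{rho}) gives $\rho_K(A)\ge\rho^*(\theta,\delta)-o(1)$.
\end{proof}

\end{document}
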